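# Preserving Interim Incentives with Horizon-Free Regret: Sequential Allocation without Payments under Independent, Recurring Demands

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sequential resource allocation, incentive compatibility, black-box reductions.

## Summary

A supplier divides fixed budgets among agents who return with new requests over $T$ intervals, and no money changes hands. We ask how much is lost when a one-shot mechanism is made sequential. We assume that demands are bounded and independent across agents and time, with known distributions and means bounded away from zero. We then reproduce the expected hindsight allocation of any one-shot mechanism up to a common factor $1-O(1/T)$. Misreporting demands never helps. The expected gain from misreporting valuations, which are declared in the first interval, is at most the exploitability of the one-shot mechanism.

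## Contribution(s)

1. Under this demand model, we give a meta-algorithm for any number of resources. It turns an $\epsilon$-incentive compatible one-shot mechanism into one with interim exploitability at most $\epsilon$. If the one-shot mechanism is within $\delta$ of proportional fairness, the regret is $O(1+\delta)$ for every horizon.
   **Context:** Zeng et al. (2025) bound worst-case exploitability by $T\epsilon$ and single-resource regret by $O(T^{3/2}+T\delta)$. They need a "correction" condition on the one-shot mechanism, but do not make our demand assumption.
2. For one resource, the same construction has zero worst-case exploitability and constant regret. For two resources, we give an instance on which worst-case exploitability and regret cannot both be $o(T)$.
   **Context:** Zeng et al. (2025) suggest that some dependence on the horizon may be unavoidable.

## Abstract

We study the conversion of payment-free one-shot mechanisms into sequential ones. Demands are bounded and independent across agents and time, with known distributions and means bounded away from zero. We show that a deterministic reserve policy can give every agent exactly a $1-O(1/T)$ fraction of the expected allocation that any given one-shot mechanism makes in hindsight, and that this order is optimal. The policy cannot be manipulated through demands, even with foresight. It inherits the one-shot incentive guarantee for valuations in expectation over future demands. Applied to proportional fairness, it has horizon-free regret in each agent's utility and in geometric-mean Nash social welfare, for any number of resources. With one resource it is exactly incentive compatible on every demand path. With two resources, such a pathwise guarantee is in general incompatible with sublinear regret.

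## 1 Introduction

A supplier who answers requests as they arrive must decide how much to keep for later. When requests are self-reported, this decision also creates incentives, since an early misreport changes what remains available. Zeng et al. (2025) proposed to handle both issues through a reduction. Their meta-algorithm `SAMA` calls a one-shot mechanism in every interval, with the aim of inheriting its incentive compatibility (IC) and Nash social welfare (NSW).

The errors in their analysis accumulate over time. Under a correction condition, one-shot exploitability $\epsilon$ becomes $T\epsilon$. Distance $\delta$ from the NSW optimum becomes regret $O(T^{3/2}+T\delta)$, and this bound covers only one resource.

We use the one-shot mechanism only to specify expected allocations, and implement these with a rule that is immune to demand manipulation. The main difficulty is to meet all the expected allocations *exactly*, up to a common factor close to one. Exactness preserves incentives, and closeness to one bounds the regret.

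### Main Contributions

The positive results below assume independent bounded demands with known laws and means bounded away from zero (Assumption 1). The $O(\cdot)$ notation treats everything except $T$, $\epsilon$ and $\delta$ as fixed.

- We introduce the **C**alibrated **RE**serve **M**eta-**A**lgorithm (`CREMA`). It implements the expected hindsight allocation of an arbitrary one-shot mechanism, scaled by $1-O(1/T)$ (Theorem 1).
- `CREMA` has zero demand exploitability. For an $\epsilon$-IC one-shot mechanism, its interim exploitability is at most $\epsilon$. Its full exploitability, which also lets the valuation report depend on future demands, is $\epsilon+O(\sqrt{T\log T})$ with high probability (Theorem 2).
- For a one-shot mechanism within $\delta$ of proportional fairness, the per-agent and geometric-mean NSW regrets are $O(1+\delta)$ for any number of resources (Theorem 3).
- The $1/T$ rate is optimal, and with two resources no mechanism can guarantee both sublinear regret and sublinear worst-case exploitability (Theorem 4).

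### 1.1 Related Work

The closest work is Zeng et al. (2025), whose welfare analysis builds on the single-resource bound of Hassanzadeh et al. (2023) for truthful agents. Salamat et al. (2026) characterize IC rules for one resource when each agent is visited once. Our agents return, and they have private valuations over several resources.

A second line of work obtains constant regret without incentives. Arlotto & Gurvich (2019) do so for the multi-secretary problem with thresholds at midpoints of expected remaining demand. Our reserves interpolate continuously between thresholds of that kind. Part of our analysis uses the compensated coupling idea of Vera & Banerjee (2021). Balseiro & Xia (2022) prove bounded regret for fair allocation of arriving items. These works control one welfare objective, whereas we must match a prescribed expectation for every agent.

Finally, Zhong et al. (2018) characterize the fill rates attainable when all demands are seen before allocation. Dütting et al. (2026) preserve a constant fraction of any offline allocation, coordinate by coordinate, in an online scheduling model. Preserving truthfulness by scaling all expectations by a common factor is an idea of Lavi & Swamy (2011), and rationing by reserve levels is classical (Topkis, 1968). To our knowledge, exact implementation at factor $1-O(1/T)$, and the resulting reduction, are new.

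## 2 Problem Formulation – Sequential Resource Allocation

We use the model of Zeng et al. (2025). There are $N\ge2$ agents, $M$ divisible resources with budgets $B_m$, and $T$ intervals. Agent $i$ has valuations $v_{i,m}\in[\underline v,\bar v]$, with $\underline v>0$, which it reports in interval 1. In interval $t$ it has demands $x^{[t]}_{i,m}\in[0,\bar x]$, which it also reports. Reports may be arbitrary nonnegative numbers.

A sequential mechanism $\boldsymbol f$ chooses irrevocable allocations $a^{[t]}\ge0$ from the reports so far. Allocations respect the reported demands and the remaining budgets. Utilities are
$$\boldsymbol u_i(\boldsymbol a,v,\boldsymbol x)=\sum_{t=1}^T u_i(a^{[t]},v,x^{[t]}),\qquad u_i(a,v,x)=\sum_{m=1}^M v_{i,m}\min\{a_{i,m},x_{i,m}\}.$$
We write $X=\sum_t x^{[t]}$ for total demand, and $U_i$ for agent $i$'s utility when everyone is truthful.

**Assumption 1 (Independent, Recurring Demands)** *The vectors $x_i^{[t]}$, for $i\in[N]$ and $t\in[T]$, have known distributions. They are mutually independent and independent of $(v,B)$. For some $\kappa\ge1$, we have $\mathbb E[x^{[t]}_{i,m}]\ge\bar x/\kappa$ for all $i,m,t$.*

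Distributions may vary across agents and time, demands may be zero, and the coordinates of one request may be correlated. The experiments of Zeng et al. (2025) satisfy the assumption with $\kappa=4$. We fix $v$ and $B$, and take all expectations over demands.

### 2.1 Mechanism Design Objectives

Given a valuation report $v_i'$, the best gain available to an agent who knows the whole demand path is
$$\mathrm{gain}_i(v_i',\boldsymbol x)=\sup_{\boldsymbol x_i'}\boldsymbol u_i\big(\boldsymbol f((v_i',v_{-i}),(\boldsymbol x_i',\boldsymbol x_{-i}),B),v,\boldsymbol x\big)-U_i .$$

**Definition 1 (Exploitability)**
$$\mathbf{expl}_i^{\rm demand}=\mathrm{gain}_i(v_i,\boldsymbol x),\qquad \mathbf{expl}_i^{\rm full}=\sup_{v_i'}\mathrm{gain}_i(v_i',\boldsymbol x),$$
$$\mathbf{expl}_i^{\rm interim}=\sup_{v_i'}\mathbb E\big[\mathrm{gain}_i(v_i',\boldsymbol x)\mid x^{[1]}\big].$$

Full exploitability is the measure of Zeng et al. (2025), who bound it over all paths $\boldsymbol x$. Interim exploitability also allows joint misreports throughout the horizon. Its only restriction is that the valuation report cannot depend on demands that have yet to occur.

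Let $u_i^\star$ be agent $i$'s utility under the allocation that maximizes the product of utilities in hindsight. Agents who cannot obtain positive utility are omitted from this maximization.

**Definition 2 (Regret)** *With $G(u)=(\prod_i u_i)^{1/N}$,*
$$\mathbf{regret}_i=\mathbb E[u_i^\star-U_i],\qquad \mathbf{regret}^{\rm NSW}=\mathbb E[G(u^\star)-G(U)].$$

Zeng et al. (2025) write their regret using the unnormalized product, but the quantity estimated in their proof is $\mathbf{regret}_i$. We bound this quantity, as well as the NSW regret in the same units.

### 2.2 One-shot Allocation

A one-shot mechanism is a measurable map with $0\le f(v,x,B)\le x$ and $\sum_i f_{i,m}(v,x,B)\le B_m$. It is **$\epsilon$-IC in valuations** if, for all $i,v,v_i',x,B$,
$$u_i(f((v_i',v_{-i}),x,B),v,x)\le u_i(f(v,x,B),v,x)+\epsilon.$$
This is weaker than $\epsilon$-IC, which also covers demand misreports.

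The proportional fairness (PF) mechanism $f^{PF}$ maximizes the product of utilities, so $u_i^\star=u_i(f^{PF}(v,X,B),v,X)$. We call $f$ **$\delta$-NSW optimal** if $\|f_i-f_i^{PF}\|_2\le\delta$ for all agents and inputs.

**Example 1** *One might try to meet prescribed expectations by mixing priority rules. Take one unit of budget and two demands, $1/2$ and $1$. Averaging the two priority orders gives agent 1 a quarter of a unit, and reporting demand $1$ raises this to a half. Drawing one order at random restores truthfulness, but gives zero NSW half the time. We therefore need a different way to interpolate between priorities.*

## 3 Meta-Algorithm for Sequential Allocation

We describe the rule for one resource $m$ and suppress its index. The initial stock is $C=\min\{B_m,NT\bar x\}$.

Process the requests in $K=NT$ steps. Step $n=(t-1)N+i$ has owner $i(n)=i$, interval $t(n)=t$ and reported demand $x_n$. Given reserves $y_n\ge0$, the **reserve rule** sets
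$$b_0=C,\qquad a_n=\min\{x_n,(b_{n-1}-y_n)^+\},\qquad b_n=b_{n-1}-a_n. \tag{1}$$

Let $r_j(n)$ be agent $j$'s expected demand at steps strictly after $n$. Define
$$h_n=\frac{\bar x\,(T-t(n))}{2\kappa},\qquad \phi(z)=\min\{1,z^+\}.$$
Assumption 1 gives $r_j(n)\ge2h_n$.

Reserves are determined by a vector of *ranks* $\theta\in[0,N+1]^N$, where a smaller rank means higher priority. In interval 1 we set $y_n=C$, so nothing is allocated. At a later step with owner $i$, we set
$$y_n(\theta)=\sum_{j=1}^N\phi(\theta_i-\theta_j)\,r_j(n)+\phi(\theta_i)\,h_n+\phi(\theta_i-N)\,C. \tag{2}$$
The first term protects the expected demand of higher-priority agents. The second is a safety margin. The third ensures that an agent of rank $N+1$ receives nothing.

Let $A_{i,m}(\theta)$ be agent $i$'s total allocation under truthful demands, and put
$$\gamma=\min\Big\{1,\ \frac{34\kappa^2\ln(2N\kappa)}{T}\Big\}.$$

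**Algorithm 1** Calibrated Reserve Meta-Algorithm, `CREMA`$(f)$

1. Receive the reported valuations $v$ and compute $q=\mathbb E[f(v,X,B)]$.
2. For each resource $m$, choose the lexicographically smallest $\theta^m$ satisfying
$$\mathbb E[A_{i,m}(\theta^m)]=(1-\gamma)\,q_{i,m}\quad\text{for all }i. \tag{3}$$
3. Serve the reported demands for each resource $m$ by (1), with reserves $y_n(\theta^m)$.

**Remark 1** *Equation (3) is solved once, before any allocation is made. We do not claim a running time polynomial in $N$. Its left side is Lipschitz (Section 8.2), so a finite grid contains a solution with any prescribed error $\eta>0$ per coordinate. Such an error adds at most $2M\bar v\eta$ to the interim exploitability bound and $M\bar v\eta$ to the per-agent regret bound.*

## 4 Theoretical Guarantees

We first show that the algorithm is well defined, and then give its incentive and welfare guarantees. Proofs are in the supplementary material.

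**Theorem 1 (Exact Calibration)** *Under Assumption 1, equation (3) has a solution for every one-shot mechanism $f$, every valuation report and every budget. Hence, under truthful demands, `CREMA`$(f)$ satisfies*
$$\mathbb E\Big[\sum_{t=1}^Ta^{[t]}\Big]=(1-\gamma)\,\mathbb E[f(v,X,B)].$$

No continuity or monotonicity of $f$ is needed. The factor $1-\gamma$ is the same for all agents, resources and valuation reports, which is why incentives transfer.

**Theorem 2 (Incentive Compatibility)** *Under Assumption 1, `CREMA`$(f)$ has the following properties.*

*(a) For every $f$, every agent and every demand path, $\mathbf{expl}_i^{\rm demand}=0$.*

*(b) If $f$ is $\epsilon$-IC in valuations, then $\mathbf{expl}_i^{\rm interim}\le\epsilon$ for every agent.*

*(c) If $f$ is $\epsilon$-IC in valuations and $\xi\in(0,1)$, then with probability at least $1-\xi$, every agent has*
$$\mathbf{expl}_i^{\rm full}\le\epsilon+6\bar v\bar xMN\sqrt{T\ln(2NMT/\xi)}.$$

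In particular, if $\epsilon=0$, truthful reporting is an exact equilibrium at every valuation profile.

**Theorem 3 (Nash Social Welfare)** *Suppose Assumption 1 holds and $f$ is $\delta$-NSW optimal. Let*
$$\rho=34\kappa^2\ln(2N\kappa)\,M\bar v\bar x+\sqrt M\,\bar v\delta,\qquad \Gamma=\kappa M\bar v/\underline v .$$
*For all $M$, $T$ and $B$, `CREMA`$(f)$ satisfies*
$$\mathbf{regret}_i\le\rho\ \text{ for every }i,\qquad \mathbf{regret}^{\rm NSW}\le2\Gamma\rho+48\Gamma^2NM\bar v\bar x .$$

For comparison, Theorem 3 of Zeng et al. (2025) requires $M=1$ and gives $2T^{3/2}N\bar v\,\mathrm{std}^{\max}/\sqrt\xi+T\bar v\delta$. Here $\mathrm{std}^{\max}$ is the largest standard deviation of a demand and $\xi$ is a failure probability. Under Assumption 1, our per-agent bound removes $T$ from both terms and replaces $N$ by $\log N$.

When $M=1$, PF is the water-filling rule, which ignores valuations. The calibrated ranks then ignore valuations too, so Theorems 2(a) and 3 give the following.

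**Corollary 1 (One Resource)** *Under Assumption 1 with $M=1$, `CREMA`$(f^{PF})$ has $\mathbf{expl}_i^{\rm full}=0$ on every demand path, and $\mathbf{regret}_i\le34\kappa^2\ln(2N\kappa)\bar v\bar x$.*

The next theorem shows that the rate in $T$ is optimal and that Corollary 1 cannot extend to two resources.

**Theorem 4 (Lower Bounds)** *There are instances satisfying Assumption 1, with $N=2$, $\bar x=1$, $\kappa=4$ and valuations in $[1,2]$, for which the following hold.*

*(a) For $M=1$ and $T\ge12$, every sequential mechanism has $\max_i\mathbf{regret}_i\ge1/12$. Consequently, Theorem 1 fails for $\gamma<1/(6T)$.*

*(b) For $M=2$ and even $T$, there are two valuation profiles at which an exactly IC one-shot mechanism attains the hindsight optimum. Yet every sequential mechanism with $\max_i\mathbf{regret}_i\le R$ at both profiles has*
$$\sup_{v,\boldsymbol x}\mathbf{expl}_1^{\rm full}\ge T/4-5R.$$
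*Moreover, NSW regret $o(T)$ at both profiles implies per-agent regret $o(T)$.*

**Remark 2 (The Correction Condition)** *Condition (9) of Zeng et al. (2025) compares two past allocations. It requires that one more call to $f$ never widen the gap between an agent's two cumulative utilities. Compare the empty history with one in which another agent has received the whole budget. The initial gap is zero, and nothing can be allocated after the second history. Thus, if imposed on all pairs of histories, the condition forces $f$ to allocate nothing after the empty history. Our results use no such condition.*

**Remark 3 (General Demand Laws)** *Suppose only that demands have a known law independent of $(v,B)$. Elementary mechanisms then improve the two earlier bounds separately.*

- *If $f$ is $\epsilon$-IC, allocating $f(v,Tx^{[t]},B)/T$ permits a gain of at most $\epsilon/T$ per interval. Full exploitability is therefore at most $\epsilon$ on every path.*
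- *If $M=1$, serving agent $i$ up to the fixed quota $q_i=\mathbb E[f_i^{PF}]\le\mathbb EX_i$ is exactly IC. Its regret is $v_i\mathbb E(q_i-X_i)^+\le\bar v\,\mathrm{std}(X_i)/2\le\bar vT\,\mathrm{std}^{\max}/2$.*

## 5 Conclusion & Future Work

Under Assumption 1, any one-shot mechanism can be made sequential with no loss in interim incentives and a horizon-free loss in expected utility. For PF with one resource, the incentive guarantee holds on every path. With two resources, pathwise incentives and sublinear regret conflict.

Open directions include efficient calibration for many agents, correlated demands, and the optimal dependence on $\kappa$, $N$ and $M$. We also do not know whether the $\sqrt T$ term in Theorem 2(c) is necessary.

# Supplementary Materials

## 6 Notation

In Sections 7 and 8.1 we fix one resource and rescale quantities so that $\bar x=1$. A set subscript denotes a sum over agents, as in $A_S$, $X_S$ and $r_S(n)$. We write
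$$\ell=\ln(2N\kappa)>1,\qquad g(S)=\mathbb E\min\{C,X_S\}.$$

We use three standard inequalities (Boucheron et al., 2013). Let $Y$ be a bounded function of $k$ independent variables.

- **Bounded differences.** If changing one variable changes $Y$ by at most $c$, then $\Pr(|Y-\mathbb EY|\ge\lambda)\le2e^{-2\lambda^2/(kc^2)}$.
- **Efron–Stein.** If $Y^{(n)}$ is obtained by resampling variable $n$, then $\mathrm{Var}\,Y\le\frac12\sum_n\mathbb E(Y-Y^{(n)})^2$.
- **Chebyshev.** If $Y$ is a sum of independent $[0,1]$ variables, then $\mathrm{Var}\,Y\le\mathbb EY$, so
$$\Pr(Y<\mathbb EY/2)\le4/\mathbb EY. \tag{4}$$

## 7 Preliminaries – Reserve Rules

**Lemma 1 (Stability)** *Consider two runs of (1) whose demands and reserves agree except at step $n$. Suppose the first allocates $\Delta\ge0$ more at that step. Then it has weakly smaller stock and allocations at all later steps. The agents' totals in the two runs satisfy*
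$$|A_i-A_i'|\le\Delta\ \text{ for all }i,\qquad\sum_i(A_i-A_i')^2\le2\Delta^2.$$

*Proof.* In (1), both the allocation and the next stock are nondecreasing in the current stock. The first claim follows by induction.

Let $c_i\ge0$ be agent $i$'s total later loss in the first run. The final stocks are still ordered, so $\sum_ic_i\le\Delta$. The owner of step $n$ has total difference $\Delta-c_{i(n)}$, and every other agent has difference $-c_i$. Both bounds follow. ■

**Lemma 2 (Truthful Demands)** *Fix the reserves and the other agents' reports. Reporting its true demands $x_n$ maximizes agent $i$'s useful allocation $\sum_{n:i(n)=i}\min\{a_n,x_n\}$.*

*Proof.* Compare the truthful run with a deviating run, marked by primes. Let $Q,Q'$ be the useful allocations so far, and $b,b'$ the stocks. The potential
$$\Psi=Q'-Q+(b'-b)^+$$
starts at zero. We show that it never increases.

At another agent's step, both runs apply the same nondecreasing, 1-Lipschitz map to the stock. Hence $(b'-b)^+$ cannot increase.

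At a step of agent $i$, let $x$ be the true demand and $y$ the reserve. We need
$$\min\{a',x\}-a+(b'-a'-b+a)^+\le(b'-b)^+.$$
If $b'-a'-b+a>0$, the left side is at most $b'-b$. Otherwise it is at most
$$\min\{x,(b'-y)^+\}-\min\{x,(b-y)^+\}\le(b'-b)^+.$$
Thus $Q'-Q\le\Psi\le0$ at the end. ■

**Lemma 3 (Protected Groups)** *Suppose Assumption 1 holds and $T\ge2$. Let $\emptyset\ne P\subseteq S\subseteq[N]$ and $p=|P|$. Suppose $y_n=C$ in interval 1, and that at every later step*
$$y_n\le r_P(n)-h_n\ \text{ if }i(n)\in P,\qquad y_n\ge r_P(n)+h_n\ \text{ if }i(n)\notin S. \tag{5}$$
*Then $\mathbb EA_S\ge g(P)-5p\kappa\ell$.*

*Proof.* Set the demands of $S\setminus P$ to zero, keeping all reserves fixed. By repeated use of Lemma 1, this weakly increases the final stock and the allocations outside $S$. It therefore weakly decreases $A_S$, so it suffices to bound $A_P$ in the modified run.

Let $d_n$ be the unserved demand of $P$ at step $n$, and $o_n$ the allocation outside $S$ at that step. At most one of them is positive. Let $R_n$ be the realized demand of $P$ after step $n$, and define the realized and expected surpluses
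$$z_n=b_n-R_n,\qquad e_n=b_n-r_P(n).$$
Put $\zeta_n=x_n-\mathbb Ex_n$ if $i(n)\in P$, and $\zeta_n=0$ otherwise. Then
$$z_n=z_{n-1}+d_n-o_n,\qquad e_n=e_{n-1}-\zeta_n+d_n-o_n. \tag{6}$$
A request that is not fully served leaves $b_n\le y_n$, and a positive allocation leaves $b_n\ge y_n$. After interval 1, condition (5) therefore gives
$$d_n>0\ \Rightarrow\ e_n\le-h_n,\qquad o_n>0\ \Rightarrow\ e_n\ge h_n. \tag{7}$$

We have $A_P=X_P-\sum_nd_n=C-\sum_no_n-b_K$. Also $z_0=C-X_P$ and $z_K=b_K$. Averaging the two expressions for $A_P$ gives
$$\min\{C,X_P\}-A_P=\frac12\sum_{n=1}^K\Lambda_n,\qquad \Lambda_n=d_n+o_n+|z_n|-|z_{n-1}|. \tag{8}$$
Let $\alpha=4p\kappa^2$ and $k=\min\{T-1,\lceil2\alpha\ell\rceil+1\}$. We split the sum into three parts.

*Interval 1.* Here $o_n=0$ and $\Lambda_n\le2d_n$, so the contribution is at most $2p$.

*Intervals $2,\dots,T-k$.* This range is empty unless $k=\lceil2\alpha\ell\rceil+1$. If $d_n>0$, then $|z_{n-1}|\ge d_n-z_n$, so $\Lambda_n\le2z_n^+$. If $o_n>0$, then similarly $\Lambda_n\le2(-z_n)^+$. Otherwise $\Lambda_n=0$. By (7), in all cases
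$$\Lambda_n\le2\big(|R_n-r_P(n)|-h_n\big)^+.$$
Write $\tau=T-t(n)\ge k$, so that $h_n=\tau/(2\kappa)$. The variable $R_n$ is a sum of at most $2p\tau$ independent demands. Bounded differences gives
$$\mathbb E\Lambda_n\le4\int_{h_n}^\infty e^{-\lambda^2/(p\tau)}\,d\lambda\le\frac{2p\tau}{h_n}e^{-h_n^2/(p\tau)}=4p\kappa\,e^{-\tau/\alpha}.$$
Each interval has $N$ steps, so the expected contribution is at most
$$4p\kappa N\sum_{\tau\ge k}e^{-\tau/\alpha}\le4p\kappa N\alpha\,e^{-(k-1)/\alpha}\le4p\kappa N\alpha\,e^{-2\ell}\le4p\kappa.$$

*The last $k$ intervals.* We use a smoothed absolute value:
$$F_h(e)=\begin{cases}|e|,&|e|\ge h,\\ e^2/(2h)+h/2,&|e|<h.\end{cases}$$
It is nondecreasing in $h$ and satisfies $F_h(e)\le|e|+h/2$. For $h>0$, its derivative is $(1/h)$-Lipschitz. By (6) and (7),
$$F_{h_n}(e_n)+d_n+o_n=F_{h_n}(e_{n-1}-\zeta_n).$$
The variable $\zeta_n$ is independent of $e_{n-1}$, with mean zero and variance at most $1/4$. Since $h_n\le h_{n-1}$, the expectation of the right side exceeds $\mathbb EF_{h_{n-1}}(e_{n-1})$ by at most:

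- $0$, if $i(n)\notin P$;
- $1/(8h_n)=\kappa/(4\tau)$, if $i(n)\in P$ and $\tau=T-t(n)\ge1$;
- $\mathbb E|\zeta_n|\le1/2$, if $i(n)\in P$ and $t(n)=T$.

Sum these inequalities over $n>n_0=N(T-k)$. At the final step, $F_{h_K}(e_K)=|z_K|$. Since $e_{n_0}$ is the conditional mean of $z_{n_0}$ given the first $n_0$ demands, $\mathbb E|e_{n_0}|\le\mathbb E|z_{n_0}|$. Hence
$$\mathbb E\sum_{n>n_0}\Lambda_n\le\frac{k}{4\kappa}+\frac{p\kappa}{4}(1+\ln k)+\frac p2 .$$
We have $k\le10p\kappa^2\ell$. Since $1+\ln\ell\le\ell$ and $10N\kappa^2\le(2N\kappa)^3$, we also have $1+\ln k\le4\ell$. This part therefore contributes at most $4p\kappa\ell$.

The three parts total at most $10p\kappa\ell$, and (8) completes the proof. ■

The next lemma shows that, whatever the other ranks are, the agents of rank zero belong to a group that receives almost all it could receive in hindsight.

**Lemma 4 (A Nearly Saturated Group)** *Suppose Assumption 1 holds, $\gamma<1$, and $Z=\{i:\theta_i=0\}$ is nonempty. Under the reserves (2), some $S\supseteq Z$ satisfies $\mathbb EA_S\ge(1-\gamma)g(S)$.*

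*Proof.* Sort the agents by increasing rank. Let $S$ consist of those before the first gap of size at least 1 between consecutive ranks, or all agents if there is no such gap. Then $Z\subseteq S$, and all ranks in $S$ are at most $N-1$.

Every nonempty prefix $P$ of $S$ in this order satisfies (5). Indeed, if the owner $i$ is in $P$, then $\phi(\theta_i-\theta_j)=0$ for $j=i$ and for $j\notin P$. Thus
$$y_n\le r_P(n)-r_i(n)+h_n\le r_P(n)-h_n.$$
If $i\notin S$, then $\phi(\theta_i)=1$ and $\phi(\theta_i-\theta_j)=1$ for all $j\in S$, so $y_n\ge r_P(n)+h_n$.

Note that $\gamma<1$ implies $T>34\kappa^2$. We distinguish two cases.

*Case 1: $C\le T/(4\kappa)$.* Consider intervals $2,\dots,\lceil T/2\rceil+1$. In these intervals, agents outside $S$ face reserves of at least $(T-t)/\kappa\ge C$ and receive nothing. An agent in $Z$ faces reserve zero, and its demand $Y$ over these intervals has mean at least $T/(2\kappa)\ge2C$. If $Y\ge C$, the group $S$ receives the whole stock. By (4),
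$$\mathbb EA_S\ge(1-8\kappa/T)\,C\ge(1-\gamma)g(S).$$

*Case 2: $C>T/(4\kappa)$.* Take the prefix $P$ of size
$$p=\min\{|S|,\lceil2\kappa C/T\rceil\}\le6\kappa C/T.$$
Since $\mathbb EX_P\ge pT/\kappa$, inequality (4) gives
$$\hat g:=\frac{g(P)}{1-4\kappa/T}\ \ge\ \min\Big\{C,\frac{pT}{2\kappa}\Big\}\ \ge\ \frac{pT}{6\kappa}.$$
Also $\hat g\ge g(S)$. This is immediate if $P=S$, and otherwise $pT/(2\kappa)\ge C$, so $\hat g\ge C$. Lemma 3 now yields
$$\mathbb EA_S\ge g(P)-5p\kappa\ell\ge\Big(1-\frac{4\kappa}T-\frac{30\kappa^2\ell}T\Big)\hat g\ge(1-\gamma)g(S).\qquad■$$

## 8 Proof of Theorems

### 8.1 Proof of Theorem 1

If $\gamma=1$, give every agent rank $N+1$. Suppose now that $\gamma<1$. Feasibility of $f$ implies
$$q_S\le\mathbb E\min\{B_m,X_S\}=g(S)\quad\text{for every }S\subseteq[N]. \tag{9}$$

Define a map of $[0,N+1]^N$ to itself by sending coordinate $i$ to the projection of
$$\theta_i+\mathbb EA_i(\theta)-(1-\gamma)q_i$$
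onto $[0,N+1]$. Allocations are bounded and continuous in $\theta$, so this map is continuous. By Brouwer's theorem it has a fixed point $\theta$.

If $\mathbb EA_i>(1-\gamma)q_i$ at this point, then $\theta_i=N+1$. This forces $A_i=0$, a contradiction. Hence
$$\mathbb EA_i\le(1-\gamma)q_i\quad\text{for all }i, \tag{10}$$
and strict inequality is possible only if $\theta_i=0$.

Suppose one of these inequalities is strict. Lemma 4 gives a set $S$ containing that agent, and by (9),
$$\mathbb EA_S\ge(1-\gamma)g(S)\ge(1-\gamma)q_S.$$
This contradicts the sum of (10) over $S$. Thus (3) holds. Its solution set is compact, so a lexicographically smallest solution exists. ■

### 8.2 Proof of Theorem 2

We return to the original units. Let $\theta^m$ and $\theta'^m$ be the ranks computed from $v$ and from $v'=(v_i',v_{-i})$. Ranks do not depend on demand reports. Applying Lemma 2 to each resource gives
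$$\mathrm{gain}_i(v_i',\boldsymbol x)=\sum_mv_{i,m}\big(A_{i,m}(\theta'^m)-A_{i,m}(\theta^m)\big). \tag{11}$$

**(a)** Take $v_i'=v_i$ in (11).

**(b)** Nothing is allocated in interval 1, so (11) is independent of $x^{[1]}$. By Theorem 1 and $f\le X$, its expectation is
$$(1-\gamma)\,\mathbb E\big[u_i(f(v',X,B),v,X)-u_i(f(v,X,B),v,X)\big]\le\epsilon.$$

**(c)** By (2), each reserve is $4NT\bar x$-Lipschitz in $\theta$ for the maximum norm. Changing the $NT$ reserves one at a time and applying Lemma 1 shows that $A_{i,m}$ is $4N^2T^2\bar x$-Lipschitz.

Take a grid on $[0,N+1]^N$ with spacing $1/(4N^2T^2)$. It has at most $(2NT)^{3N}$ points. Put $L=\ln(2NMT/\xi)$. By Lemma 1, changing one demand changes $A_{i,m}$ by at most $\bar x$. At each grid point, bounded differences gives
$$\Pr\big(|A_{i,m}-\mathbb EA_{i,m}|\ge\bar xN\sqrt{2TL}\big)\le2e^{-4NL}.$$
A union bound over agents, resources and grid points has total probability at most $2NM(2NT)^{3N}e^{-4NL}\le\xi$. Outside this event,
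$$\sup_{i,m,\theta}|A_{i,m}(\theta)-\mathbb EA_{i,m}(\theta)|\le\bar xN\sqrt{2TL}+2\bar x\le3\bar xN\sqrt{TL}.$$
Apply this to both terms of (11) and use the expectation bound from (b). ■

### 8.3 Proof of Theorem 3

Let $w_i=\mathbb Eu_i^\star$ and $\bar u_i=\mathbb EU_i$. Utilities are at most $M\bar v\bar xT$, and the utilities under $f$ and $f^{PF}$ differ by at most $\sqrt M\bar v\delta$. Theorem 1 therefore gives
$$\bar u_i\ge w_i-\sqrt M\bar v\delta-\gamma M\bar v\bar xT\ge w_i-\rho.$$
This proves the first claim. We prove the second in three steps.

*Scale of the optimum.* We claim that $u_i^\star\ge v_{i,m}\min\{X_{i,m},B_m/N\}$ for all $i,m$. Otherwise, agent $i$ has unmet demand for $m$ and holds less than $B_m/N$ of it. By optimality the resource is exhausted, so some other agent $j$ holds more than $B_m/N$. Then
$$v_{j,m}/u_j^\star<N/B_m<v_{i,m}/u_i^\star.$$
A small transfer from $j$ to $i$ would increase the product of utilities, a contradiction.

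Let $C_m$ be the initial stock of resource $m$, and put $D=\max_mC_m/N$ and $w_0=\underline vD/\kappa$. The case $D=0$ is trivial, so assume $D>0$. Both $X_{i,m}$ and $C_m/N$ are at most $T\bar x$, so
$$\min\{X_{i,m},C_m/N\}\ge\frac{X_{i,m}C_m}{NT\bar x}.$$
Taking expectations, and using the AM–GM inequality for the upper bound, we obtain
$$w_i\ge w_0,\qquad G(w)\le\frac1N\sum_iw_i\le M\bar vD=\Gamma w_0. \tag{12}$$

*Variance.* Fix a resource, and let $a_n'$ be the allocation at step $n$ after resampling $x_n$. Efron–Stein and Lemma 1 give
$$\sum_i\mathrm{Var}\,A_{i,m}\le\sum_n\mathbb E(a_n-a_n')^2\le2\sum_n\mathbb Ea_n^2\le2\bar xC_m.$$
By Cauchy–Schwarz across resources,
$$\sum_i\mathrm{Var}\,U_i\le M\bar v^2\sum_m2\bar xC_m\le2NM\bar v\bar x\,\Gamma w_0. \tag{13}$$

*Geometric mean.* For $c\in\mathbb R_+^N$, let $V=\sum_i(c_i-1)^2$. Then
$$G(c)\ge\frac1N\sum_ic_i-6V. \tag{14}$$
If all $c_i\ge1/2$, this follows from $e^z\ge1+z$ and $\ln c_i\ge(c_i-1)-(c_i-1)^2$. Otherwise $V\ge1/4$, so $\frac1N\sum_ic_i\le1+\sqrt V\le6V$ and the right side is nonpositive.

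Concavity of $G$ gives $\mathbb EG(u^\star)\le G(w)$. If $\rho\ge w_0/2$, then (12) bounds the NSW regret by $2\Gamma\rho$.

Otherwise $\bar u_i\ge(1-\rho/w_0)w_i\ge w_0/2$. Apply (14) with $c_i=U_i/\bar u_i$. By (13), $\mathbb EV\le8NM\bar v\bar x\Gamma/w_0$, and
$$\mathbb EG(U)\ge G(\bar u)(1-6\,\mathbb EV)^+\ge G(w)\Big(1-\frac{\rho}{w_0}-6\,\mathbb EV\Big).$$
By (12), the NSW regret is at most $\Gamma\rho+48\Gamma^2NM\bar v\bar x$. ■

### 8.4 Proof of Theorem 4

**(a)** Let both valuations be 1 and let $B=5T/8$. Agent 1 demands $1/4$ in each interval before $T$. In interval $T$ it demands $0$ or $1$ with equal probability. Agent 2 always demands $1/2$.

For $T\ge12$, we have $X_1\le B/2$ and $X_1+X_2\ge B$. Hence PF gives $X_1$ to agent 1 and $B-X_1$ to agent 2.

Let $b$ be the budget remaining before the last interval. If agent 1 then demands 1, at least $(1-b)^+$ of its demand is unmet. If it demands 0, at least $(b-1/2)^+$ is left over. Thus
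$$\mathbf{regret}_1\ge\tfrac12(1-b)^+,\qquad \mathbf{regret}_1+\mathbf{regret}_2\ge\tfrac12(b-\tfrac12)^+.$$
Adding gives $2\,\mathbf{regret}_1+\mathbf{regret}_2\ge1/4$, so one regret is at least $1/12$. Both PF utilities are at most $T/2$. Delivering a $1-\gamma$ fraction of each in expectation therefore requires $\gamma\ge1/(6T)$.

**(b)** Under the demand distribution, both agents demand $(1,1/4)$ in each interval of the first half and $(1/4,1)$ in each interval of the second. Each agent's total demand for each resource is $W=5T/8$. Set $B=(W,W)$ and $v_2=(1,1)$, and let $v_1$ be $(2,1)$ or $(1,2)$.

Every feasible allocation satisfies
$$U_1/2+U_2\le2W. \tag{15}$$
By AM–GM, the hindsight optimum has $u^\star=(2W,W)$. It gives agent 1 its preferred resource and agent 2 the other. The one-shot mechanism that lets agent 1 choose one resource and offers the other to agent 2, each up to its demand, is exactly IC and attains this optimum.

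Consider a sequential mechanism with regrets at most $R$ at both profiles. Let $(s_1,s_2)$ be agent 1's totals of the two resources. Since $U_2\ge W-R$, we have $s_1+s_2\le W+R$.

- If $v_1=(2,1)$, then $2s_1+s_2\ge2W-R$, so $s_1\ge W-2R$. Agent 1 receives at least $T/2-2R$ of resource 1 in the first half.
- If $v_1=(1,2)$, then $s_1+2s_2\ge2W-R$, so $s_1\le3R$. Agent 1's first-half utility is at most $3R+T/4$.

Now take the path that agrees with these demands in the first half and is zero afterwards. First-half allocations are unchanged. An agent with $v_1=(1,2)$ who reports $(2,1)$ gains at least
$$(T/2-2R)-(3R+T/4)=T/4-5R.$$

Finally, NSW regret $o(T)$ means $\sqrt{(U_1/2)U_2}\ge W-o(T)$. Together with (15), this forces $U_1/2=W+o(T)$ and $U_2=W+o(T)$. Both per-agent regrets are then $o(T)$. ■
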